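\documentclass[twocolumn]{autart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill$\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Stochastic Dynamic Stability at the Optimal Sample Rate in Mechanism Design with Smooth Strongly Concave Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Mechanism design, resource allocation, proximal best response, linear matrix inequality, sample complexity.
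\end{keyword}

\begin{abstract}
We study the allocation of resources of positive capacity among strategic agents with private, strongly concave expected valuations and private convex compact sets containing the origin. Garjani, Shokri and Kebriaei proposed a quadratic mechanism for this problem, with a learning algorithm whose convergence theorem assumes a non-expansive response map, capped prices and geometrically growing batches, and gives no rate. We derive linear matrix inequalities (LMIs), solved explicitly for any two or more agents, under which every Nash equilibrium is efficient, budget balanced and individually rational, and the proximal best response is non-expansive in a weighted norm. Under the sampling-error bound of the earlier theorem, the same algorithm then converges in mean square to the equilibrium set, without a price cap, whenever the batch sizes tend to infinity. For Lipschitz gradients and unbiased gradient samples of bounded variance, we give a variant that uses one sample per agent and iteration. Its last iterate has mean-square allocation error at most $(\sigma^2+o(1))/i$ at iteration $i$, where $\sigma^2$ is the total variance bound divided by the squared concavity modulus. No procedure, even a centralized one, guarantees a smaller constant on all instances.
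\end{abstract}

\end{frontmatter}

\section{Introduction}
Power, transportation and communication networks must divide limited capacity among users whose preferences the operator does not know. An incentive mechanism uses payments to make the efficient division a Nash equilibrium (NE) of a game among the users. The payments should balance, and no user should lose by participating. The users must also be able to learn the equilibrium. When they know their own valuations only through samples, the number of samples that this takes is a basic measure of a mechanism.

Mechanisms in which agents propose demands and prices, and are penalized for disagreeing on prices, are developed in \cite{kakhbod,sinha15}. For deterministic valuations, the authors of \cite{healy,sinha17} obtain dynamic stability by making the best response a contraction. The closest work is that of Garjani, Shokri and Kebriaei \cite{gsk}, who treat stochastic valuations and select a quadratic payment through linear matrix inequalities (LMIs). Their Theorem~3 asserts mean-square convergence of a variable sample-size proximal best-response (VS-PBR) algorithm with a Krasnoselskij step. It assumes that the response map is non-expansive, that prices are capped and that batches grow geometrically, and it provides no rate. Section~\ref{sec:earlier} shows that the first assumption fails for their payment even with quadratic valuations.

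\begin{table*}[t]
\caption{Comparison with related stochastic methods, each under its own assumptions. Accuracy is mean-square error, except in \cite{boob}, where it is expected optimality gap and infeasibility.}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Study} & \textbf{Mechanism} & \textbf{Response map} & \textbf{Batch size} & \textbf{Samples for accuracy $\epsilon$}\\ \hline
\cite{lei}, VS-PBR & $\times$ & contractive (assumed) & geometric & $O(1/\epsilon)$\\ \hline
\cite{boob} & $\times$ & not applicable & one & $O(1/\epsilon)$\\ \hline
\cite{gsk} & \checkmark & non-expansive (assumed) & geometric & no bound\\ \hline
Theorem~\ref{th:main} & \checkmark & non-expansive (proved) & one & $(\sigma^2+o(1))/\epsilon$\\ \hline
\end{tabular}
\end{table*}

Rates are known outside mechanism design. The VS-PBR scheme of \cite{lei} has sample complexity $O(1/\epsilon)$ when the response map is a contraction. That hypothesis is unavailable here, since equilibrium prices need not be unique. In \cite{boob}, a centralized augmented Lagrangian method attains an $O(1/i)$ last-iterate rate for strongly convex problems with constraints, including nonsmooth ones. Asymptotically efficient methods are studied in \cite{duchi} under constraint qualifications and strict complementarity. The method of \cite{qiu}, which we adapt, would require a projection onto the joint feasible set at every step, and no participant in the mechanism knows that set.

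To our knowledge, this paper gives the first mechanism for this problem whose learning dynamics attain the optimal worst-case mean-square error, including its leading constant. For strongly concave valuations, positive capacities and convex compact local sets containing the origin, the contributions are the following:
\begin{itemize}
\item \textbf{Stability by design:} We give feasible LMIs that imply strong Nash implementation, budget balance, individual rationality, and non-expansiveness of the response map in an explicit norm (Theorems~\ref{th:econ} and \ref{th:lmi}). They cover the response map of \cite{gsk} for three or more agents, above an explicit proximal weight.
\item \textbf{Convergence for all diverging batches:} Under the sampling-error bound used in \cite{gsk}, VS-PBR converges to the NE set without a price cap as soon as the batch sizes tend to infinity (Theorem~\ref{th:batch}). This condition is necessary on some instances.
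\item \textbf{Optimal learning from single samples:} With Lipschitz gradients and unbiased samples of bounded variance, one sample per iteration gives a mean-square allocation error of at most $(\sigma^2+o(1))/i$ (Theorem~\ref{th:main}). Neither a unique multiplier nor strict complementarity is needed. The constant is optimal in the worst case (Proposition~\ref{pr:lower}).
\end{itemize}

\section{Problem Formulation}
\subsection{Resource allocation network}
We use the model of \cite{gsk}. A manager divides $K$ resources, with capacity vector $c$, among agents $n\in\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Agent $n$ chooses $x_n\in\cX_n\subset\R^K_{\ge0}$ and values it at $V_n(x_n):=\E[\psi_n(x_n;\xi_n)]$, where $\xi_n$ is a random vector. Both $V_n$ and $\cX_n$ are private. With $\cX:=\prod_n\cX_n$ and $\bar x:=\sum_nx_n$, the welfare problem is
\begin{equation}\label{eq:welfare}
\max_{x\in\cX}\ V(x):=\sum_{n\in\mathcal N}V_n(x_n)\quad\text{s.t.}\quad\bar x\le c.
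\end{equation}

\begin{assumption}\label{as:set}
Every $\cX_n$ is convex, compact and contains $0$, and every entry of $c$ is positive.
\end{assumption}
\begin{assumption}\label{as:val}
Every $V_n$ is twice differentiable and $\alpha$-strongly concave on $\cX_n$, with $\alpha>0$ and $V_n(0)=0$.
\end{assumption}

Problem \eqref{eq:welfare} then has a unique solution $x^o$. The origin is a Slater point, so the set $\Lambda$ of Lagrange multipliers is nonempty and compact.

\begin{remark}
The condition $0\in\cX_n$ is also used in \cite[Proposition~2]{gsk}. A resource of zero capacity can be deleted from the problem. If $\cX_n$ has empty interior, we replace the gradients of $V_n$ and $\psi_n$ by their projections onto the span of $\cX_n$. This preserves the optimality conditions and does not increase the Lipschitz and variance bounds used below.
\end{remark}

We call $v(x)=\sum_nv_n(x_n)$ \emph{admissible} if each $v_n$ is continuously differentiable and $\alpha$-strongly concave on $\cX_n$. This class contains $V$ and the surrogate valuations used for learning.

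\subsection{Incentive mechanism design problem}
Agent $n$ sends $s_n=(x_n,p_n)\in\cS_n:=\cX_n\times\R^K_{\ge0}$, where $p_n$ is a price proposal. It receives $x_n$, pays $t_n(s)$, and has utility $U_n(s):=V_n(x_n)-t_n(s)$. We order profiles as $s=(x,p)\in\cS:=\cX\times\R_{\ge0}^{NK}$. A profile is an NE if no agent gains by changing only its own message, and $\cS^*$ denotes the set of NE. The design goals are:
\begin{enumerate}[P1)]
\item \textbf{Existence and uniqueness:} An NE exists, and it is unique whenever the multiplier of \eqref{eq:welfare} is unique.
\item \textbf{Strong Nash implementation:} Every NE has allocation $x^o$.
\item \textbf{Budget balance:} $\sum_nt_n=0$ at every NE.
\item \textbf{Individual rationality:} $U_n\ge0$ for all $n$ at every NE.
\item \textbf{Dynamic stability:} Agents who follow a prescribed rule, using their own samples and the aggregate message, approach $\cS^*$.
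\end{enumerate}
In \cite{gsk}, P1 is stated without the proviso on the multiplier. Theorem~\ref{th:econ} and Proposition~\ref{pr:feas}(b) show that the game of \cite{gsk} needs the proviso as well.

Let $b:=1/(N-1)$ and $\bar p_{-n}:=\sum_{l\ne n}p_l$. For parameters $a,\theta,\zeta>0$, we use the payment
\begin{equation}\label{eq:pay}
\begin{split}
t_n(s):={}&\frac a2\|p_n-b\bar p_{-n}\|^2+\zeta b\,\bar p_{-n}^\top\Big(x_n-\frac cN\Big)\\
&-\theta(p_n-b\bar p_{-n})^\top(\bar x-c).
\end{split}
\end{equation}
It belongs to the quadratic class of \cite[Eq.~(3)]{gsk} and depends on the other agents only through the sum of their messages.

\section{Specification of the payment function}
Fix a proximal weight $\mu>0$ and a step $\tau\in(0,1]$. For admissible $v$, the proximal best response $T^v$ and its Krasnoselskij relaxation $F^v$ are
\begin{align*}
T^v_n(s):=\arg\min_{z_n\in\cS_n}\Big[&-v_n(z_{n,x})+t_n(z_n,s_{-n})\\
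&+\frac\mu2\|z_n-s_n\|^2\Big]
\end{align*}
and $F^v(s):=(1-\tau)s+\tau T^v(s)$. Subscripts $x$ and $p$ denote the allocation and price parts of a vector.

\subsection{Formulation of LMI conditions}
Set $w:=\zeta/(N\theta)$ and
\begin{gather*}
g:=b(\theta+\zeta),\quad k:=\theta+g,\quad h:=wa(1+b),\\
f:=\zeta-\zeta/N,\quad \ell:=\theta+\zeta+f,\\
m_0:=w(\mu+a),\quad m_1:=w(\mu-ab).
\end{gather*}
For fixed $w$, these quantities are linear in $(a,\theta,\mu)$. The design conditions are the LMIs
\begin{equation}\label{eq:lmi}
\begin{gathered}
\text{(i)}\ \begin{pmatrix}\alpha&-\theta\\-\theta&a\end{pmatrix}\succ0,\qquad
\text{(ii)}\ \begin{pmatrix}2\alpha&-\ell\\-\ell&m_0\end{pmatrix}\succ0,\\
\text{(iii)}\ \begin{pmatrix}2\alpha&-k&0&g\\-k&2h&-\zeta/N&0\\0&-\zeta/N&\mu&0\\g&0&0&m_1\end{pmatrix}\succ0.
\end{gathered}
\end{equation}

Let $J:=\frac1N\mathbf1\mathbf1^\top\otimes I_K$ be the orthogonal projection that averages over agents. Put $J^\perp:=I-J$ and $\bc:=\mathbf1\otimes c/N$. Stacking the gradients of $t_n-v_n$ with respect to $s_n$, and multiplying the price rows by $w$, gives
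\[
\Phi^v(s):=\begin{pmatrix}-\nabla v(x)+\zeta Jp-kJ^\perp p\\-\zeta(Jx-\bc)+hJ^\perp p\end{pmatrix}.
\]
Here we used that the vectors $b\bar p_{-n}$ stack to $(J-bJ^\perp)p$. Allocations and prices are constrained separately, so the factor $w$ does not change any optimality condition.

\subsubsection{Economic properties (P1--P4)}
The first LMI suffices for the static properties.

\begin{theorem}\label{th:econ}
Under Assumptions~\ref{as:set} and \ref{as:val} and condition \textnormal{(\ref{eq:lmi}i)},
\begin{equation}\label{eq:NE}
\cS^*=\{(x^o,\mathbf1\otimes\lambda/\zeta):\lambda\in\Lambda\},
\end{equation}
and P1--P4 hold. Formula \eqref{eq:NE} also holds for any admissible $v$, with its own solution and multipliers.
\end{theorem}
\begin{proof}
By (\ref{eq:lmi}i), $t_n-v_n$ is convex in $s_n$. Hence $s$ is an NE if and only if $\Phi^v(s)^\top(z-s)\ge0$ for all $z\in\cS$. Taking $z=(x,Jp)$ gives $-h\|J^\perp p\|^2\ge0$, so $p=\mathbf1\otimes\lambda/\zeta$ for some $\lambda\ge0$. For such $p$, the allocation rows say that $x_n$ maximizes $v_n(x_n)-\lambda^\top x_n$ on $\cX_n$. The price rows say that $\bar x\le c$ and $\lambda^\top(\bar x-c)=0$. These are the KKT conditions of the welfare problem, which proves \eqref{eq:NE}, P1 and P2.

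At an NE, $t_n=\lambda^\top(x_n^o-c/N)$. These payments sum to $\lambda^\top(\bar x^o-c)=0$. Comparing $x_n^o$ with $0$ gives $V_n(x_n^o)\ge\lambda^\top x_n^o$, so $U_n\ge\lambda^\top c/N\ge0$.
\end{proof}

\subsubsection{Non-expansiveness (P5)}
We next construct a norm adapted to the response map. Weighted norms for primal--dual iterations appear in \cite{he}, and LMI certificates for algorithms in \cite{lessard}. Define
\begin{gather*}
R_0:=\begin{pmatrix}\mu&-\theta-\zeta\\f&m_0\end{pmatrix},\quad
R_1:=\begin{pmatrix}\mu&g\\-\zeta/N&m_1\end{pmatrix},\\
P_0:=\begin{pmatrix}\mu+\ell f/m_0&f\\f&m_0\end{pmatrix},\quad
P_1:=\begin{pmatrix}\mu&0\\0&m_1\end{pmatrix},
\end{gather*}
and let $R:=R_0\otimes J+R_1\otimes J^\perp$ and $P:=P_0\otimes J+P_1\otimes J^\perp$. Under \eqref{eq:lmi} we have $P\succ0$, because $\ell>f$ and $m_1>0$. Write
\[
\|z\|_P^2:=z^\top Pz,\qquad |z|_\circ^2:=\|z_x\|^2+\|J^\perp z_p\|^2.
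\]
The seminorm $|\cdot|_\circ$ ignores only a common shift of all prices.

\begin{theorem}\label{th:lmi}
Suppose Assumption~\ref{as:set} and \eqref{eq:lmi} hold. There is $\upsilon>0$ such that, for all admissible $v,v'$ and all $s,s'\in\cS$,
\begin{equation}\label{eq:inc}
\begin{split}
\|F^v&(s)-F^{v'}(s')\|_P^2\le\|s-s'\|_P^2\\
&-\upsilon\big(|\hat s-\hat s'|_\circ^2+\|\delta-\delta'\|^2\big)\\
&+\upsilon^{-1}\|\nabla v(\hat x')-\nabla v'(\hat x')\|^2,
\end{split}
\end{equation}
where $\hat s=(\hat x,\hat p):=T^v(s)$, $\hat s'=(\hat x',\hat p'):=T^{v'}(s')$, $\delta:=\hat s-s$ and $\delta':=\hat s'-s'$. In particular, $F^v$ is non-expansive in $\|\cdot\|_P$, and so is $T^v$ (take $\tau=1$).
\end{theorem}
\begin{proof}
Each agent responds to $s_{-n}=\hat s_{-n}-\delta_{-n}$. The stacked and weighted gradients of the proximal objectives at $\hat s$ therefore equal $\Phi^v(\hat s)$ plus
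\[
\begin{pmatrix}\mu\delta_x-(\theta+\zeta)(J-bJ^\perp)\delta_p\\ w\mu\delta_p+(J-bJ^\perp)(f\delta_x+wa\delta_p)\end{pmatrix}=R\delta.
\]
Thus $\hat s\in\cS$ is characterized by
\begin{equation}\label{eq:vi}
(\Phi^v(\hat s)+R\delta)^\top(z-\hat s)\ge0,\quad\forall z\in\cS.
\end{equation}

For $z,d\in\R^{2NK}$, define
\begin{align*}
\Gamma(z,d)&:=\alpha\|z_x\|^2-kz_x^\top J^\perp z_p+h\|J^\perp z_p\|^2+z^\top Rd,\\
\Xi(z,d)&:=2\Gamma(z,d)-2z^\top Pd+\|d\|_P^2.
\end{align*}
The form $\Xi$ splits over the ranges of $J$ and $J^\perp$. On the range of $J^\perp$, its matrix in $(z_x,z_p,d_x,d_p)$ is that of (\ref{eq:lmi}iii). On the range of $J$, with $\tilde d:=d_p+fd_x/m_0$, it equals
\[
2\alpha\|z_x\|^2-2\ell z_x^\top\tilde d+m_0\|\tilde d\|^2+\Big(\mu+\frac{(\ell-f)f}{m_0}\Big)\|d_x\|^2,
\]
which is positive definite in $(z_x,d_x,d_p)$ by (\ref{eq:lmi}ii). Hence $\tau\Xi\ge2\upsilon(|z|_\circ^2+\|d\|^2)$ for some $\upsilon>0$. Since $\tau\le1$,
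\begin{equation}\label{eq:key}
\begin{split}
\|z-(1&-\tau)d\|_P^2-\|z-d\|_P^2\\
&=2\tau z^\top Pd-\tau(2-\tau)\|d\|_P^2\\
&\le2\tau\Gamma(z,d)-2\upsilon(|z|_\circ^2+\|d\|^2).
\end{split}
\end{equation}

Now take $z=\hat s-\hat s'$ and $d=\delta-\delta'$. Then $z-d=s-s'$ and $z-(1-\tau)d=F^v(s)-F^{v'}(s')$. Test \eqref{eq:vi} for each response with the other response, add, and use strong concavity of $v$. This gives
\[
\Gamma(z,d)\le(\nabla v(\hat x')-\nabla v'(\hat x'))^\top z_x.
\]
Inequality \eqref{eq:inc} follows from \eqref{eq:key} and Young's inequality.
\end{proof}

\subsection{Feasible solutions to the linear matrix inequalities}
We give two solutions. The first works for every network size and proximal weight.

\begin{proposition}\label{pr:feas}
The LMIs \eqref{eq:lmi} hold in each of these cases:
\begin{enumerate}[(a)]
\item $N\ge2$, $\mu>0$, $a=\mu/2$, $\zeta=\frac12\min\{\alpha,\mu\}$, $\theta=\zeta/N$;
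\item $N\ge3$, $\mu\ge\alpha\frac{N+3}{N-1}$, $a=\zeta=\alpha$, $\theta=\alpha b$.
\end{enumerate}
\end{proposition}
\begin{proof}
By a Schur complement, (iii) holds if $m_1$ and
\[
D_1:=2\alpha-g^2/m_1,\qquad D_2:=2h-\zeta^2/(N^2\mu)
\]
are positive and $D_1D_2>k^2$.

(a) Here $w=1$, $\ell=2\zeta$, $k=2b\zeta$, $g\le\frac32\zeta$, $m_0=\frac32\mu$, $m_1\ge\frac12\mu$ and $4\zeta^2\le\alpha\mu$. So $\theta^2\le\alpha\mu/16<\alpha a$ and $\ell^2\le\alpha\mu<2\alpha m_0$. Also $D_1\ge\frac78\alpha$ and $D_2\ge(b+\frac{15}{16})\mu$. As $b\le1$, we get $D_1D_2>b\alpha\mu\ge k^2$.

(b) By homogeneity let $\alpha=1$. Then $b\le\frac12$, $\mu\ge1+4b$, $w=1/(1+b)$, $h=1$ and $\ell=1+b+w$. Condition (i) reads $b^2<1$. Since $\ell^2=4+(1+b-w)^2\le4+4b^2$,
\[
(1+b)\ell^2\le4+4b+4b^2(1+b)<4+8b\le2(1+\mu),
\]
which is (ii). Finally $m_1\ge1$, $g\le\frac34$ and $k\le\frac54$, so $D_1\ge\frac{23}{16}>k$ and $D_2\ge\frac{17}9>k$.
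\end{proof}

In case (b), the payment \eqref{eq:pay} differs from \cite[Eq.~(24)]{gsk} only by terms that do not involve $s_n$. The two payments have the same equilibria and responses, so the convergence theorems below apply to both. The values $N=50$, $\alpha=0.8$, $\mu=1$ simulated in \cite{gsk} satisfy (b).

\section{Stochastic Dynamic Stability}
Throughout this section, Assumptions~\ref{as:set} and \ref{as:val} and the LMIs \eqref{eq:lmi} hold. Initial points are deterministic, and each iteration draws fresh samples independently of the past. The letter $C$ denotes positive constants that may depend on the instance, the parameters and the initial point, but not on the iteration or the sample path.

Our first lemma replaces the price cap by showing that large prices are pushed down.

\begin{lemma}\label{le:drift}
There are $\eta_0,C>0$ such that, for all admissible $v$ and all $s\in\cS$,
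\[
\|F^v(s)\|_P\le\max\big\{\|s\|_P-\eta_0,\ C(1+\|\nabla v(0)\|)\big\}.
\]
\end{lemma}
\begin{proof}
Taking $z=0$ in \eqref{eq:vi} gives $\Gamma(\hat s,\delta)\le\nabla v(0)^\top\hat x-\zeta\bc^\top\hat p$. With $G:=1+\|\nabla v(0)\|$, inequality \eqref{eq:key} yields
\begin{align*}
\|F^v(s)\|_P^2&\le\|s\|_P^2+CG-2\tau\zeta\bc^\top\hat p-2\upsilon\|\delta\|^2\\
&\le\|s\|_P^2-4\eta_0\|s\|_P+C'G
\end{align*}
for some $\eta_0,C'>0$. The second step uses $\bc>0$, $\hat p\ge0$, $\|\delta\|^2\ge\|\delta\|-1$ and $\|s\|\le\|\hat p\|+\|\delta\|+C$. If $2\eta_0\|s\|_P\ge C'G$, then $\|F^v(s)\|_P\le\|s\|_P-\eta_0$. Otherwise $\|F^v(s)\|_P\le CG$.
\end{proof}

\begin{lemma}\label{le:pert}
Let $v$ be admissible with NE set $\cS^*$, and let $s^{i+1}=F^v(s^i)+\varepsilon^i$ be a random sequence in $\cS$. If $\{\|s^i\|^2\}$ is uniformly integrable and $\E\|\varepsilon^i\|^2\to0$, then $\E[\dist^2(s^i,\cS^*)]\to0$.
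\end{lemma}
\begin{proof}
By \eqref{eq:vi}, $\cS^*$ is the set of fixed points of $F^v$. Apply \eqref{eq:inc} with $v'=v$ and $s'\in\cS^*$. Every orbit of $F^v$ is then bounded and has square-summable increments, so its cluster points lie in $\cS^*$.

Let $\phi_j(s)$ be the $P$-distance from $(F^v)^j(s)$ to $\cS^*$. These continuous functions decrease to zero pointwise, and hence uniformly on compact sets by Dini's theorem. Since $\phi_j(s)\le C(1+\|s\|)$, uniform integrability gives $\sup_i\E[\phi_j(s^i)^2]\to0$ as $j\to\infty$. By non-expansiveness,
\[
\phi_0(s^{i+j})\le\phi_j(s^i)+\sum_{l=i}^{i+j-1}\|\varepsilon^l\|_P.
\]
Take $L^2$ norms, let $i\to\infty$, and then let $j\to\infty$.
\end{proof}

\subsection{Variable sample sizes}
Let $\widehat T_Q(s)$ be a measurable proximal best response in which each $V_n$ is replaced by the average of $Q$ independent samples of $\psi_n$. The VS-PBR algorithm of \cite{gsk}, with deterministic batch sizes $Q_i$, is
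\begin{equation}\label{eq:vspbr}
s^{i+1}=(1-\tau)s^i+\tau\widehat T_{Q_i}(s^i).
\end{equation}

\begin{assumption}\label{as:batch}
There is $B<\infty$ such that $\E\|\widehat T_Q(s)-T^V(s)\|^2\le B/Q$ for all $s\in\cS$ and $Q\ge1$.
\end{assumption}

\begin{remark}
This is the bound of \cite[Lemma~1]{gsk}, which is a hypothesis of \cite[Theorem~3]{gsk}. It holds for both designs of Proposition~\ref{pr:feas} if the samples are concave and have unbiased gradients of bounded variance. Indeed, $\theta<\mu$ makes the sampled proximal objectives uniformly strongly convex. The error is then at most a constant times the gradient error at the deterministic point $T^V(s)$.
\end{remark}

\begin{theorem}\label{th:batch}
Suppose Assumptions~\ref{as:set}--\ref{as:batch} and \eqref{eq:lmi} hold. If $Q_i\to\infty$, then for all $\tau\in(0,1]$ and $s^0\in\cS$ the iterates \eqref{eq:vspbr} satisfy $\E[\dist^2(s^i,\cS^*)]\to0$.
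\end{theorem}
\begin{proof}
Put $\varepsilon^i:=\tau(\widehat T_{Q_i}(s^i)-T^V(s^i))$, so that $\E[\|\varepsilon^i\|^2\mid s^i]\le B/Q_i$. In both the exact and the sampled response to $s$, minimization over the price gives
\[
\hat p_n=\frac{[ab\bar p_{-n}+\mu p_n+\theta(\hat x_n-x_n+\bar x-c)]_+}{a+\mu}.
\]
As $\cX$ is compact, $\|\varepsilon^i\|_P\le C$. Therefore $\E[\exp\|\varepsilon^i\|_P\mid s^i]\le1+CQ_i^{-1/2}$. As in the drift argument of \cite{hajek}, Lemma~\ref{le:drift} now gives, for all large $i$,
\[
\E[\exp\|s^{i+1}\|_P]\le\exp(-\eta_0/2)\,\E[\exp\|s^i\|_P]+C.
\]
Each $s^i$ is a bounded random vector, so these expectations are bounded uniformly in $i$. Hence $\{\|s^i\|^2\}$ is uniformly integrable, and Lemma~\ref{le:pert} applies.
\end{proof}

\subsection{One sample per iteration}
Iteration \eqref{eq:vspbr} discards each batch after using it. In Algorithm~\ref{alg}, agent $n$ instead summarizes its past samples in a private vector $y_n\in\R^K$ and responds with the surrogate valuation $-\frac L2\|x_n-y_n\|^2$. The messages and payments are unchanged. Assumption~\ref{as:batch} is replaced by the following.

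\begin{assumption}\label{as:noise}
Every $\nabla V_n$ is $L$-Lipschitz on $\cX_n$, for a known $L\ge\alpha$. Every $\psi_n$ is differentiable in $x_n$, and for all $x_n\in\cX_n$,
\begin{gather*}
\E[\nabla\psi_n(x_n;\xi_n)]=\nabla V_n(x_n),\\
\E\|\nabla\psi_n(x_n;\xi_n)-\nabla V_n(x_n)\|^2\le\kappa_n^2.
\end{gather*}
\end{assumption}

This is \cite[Assumption~3]{gsk}, with a common Lipschitz bound and with unbiasedness made explicit. The samples need not be concave. Define
\[
\nu:=\frac L\alpha,\quad\beta_i:=\frac1{i+\nu},\quad\gamma_i:=\nu\beta_i,\quad\sigma^2:=\frac{\sum_n\kappa_n^2}{\alpha^2}.
\]

\begin{algorithm}[t]
\caption{Decentralized single-sample PBR with Krasnoselskij step.}\label{alg}
\begin{algorithmic}
\State \textbf{Initialization:} $s^0\in\cS$, $y^0\in\R^{NK}$, $\tau\in(0,1]$
\State \textbf{Iteration} $i=0,1,\dots$
\State \quad\textbf{Manager:} broadcast $\sum_ns_n^i$
\State \quad\textbf{Agent} $n$, with $v_n^i(x_n):=-\frac L2\|x_n-y_n^i\|^2$:
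\State \qquad $\hat s_n^i=(\hat x_n^i,\hat p_n^i)=T_n^{v^i}(s^i)$
\State \qquad $s_n^{i+1}=(1-\tau)s_n^i+\tau\hat s_n^i$
\State \qquad draw one sample $\xi_n^i$
\State \qquad $y_n^{i+1}=(1-\gamma_i)y_n^i+\gamma_i\big(\hat x_n^i+\frac1L\nabla\psi_n(\hat x_n^i;\xi_n^i)\big)$
\end{algorithmic}
\end{algorithm}

If $\hat x^i$ were the projection of $y^i$ onto the feasible set of \eqref{eq:welfare}, the update of $y^i$ would be the normal-map method of \cite{qiu}. Here a single round of play replaces that projection. We must show that the resulting lag does not affect the leading error bound, although the prices may converge slowly.

Let $H(x):=x+\nabla V(x)/L$ and $y^o:=H(x^o)$. On the relative interior of $\cX$, the Hessian of $V$ along the span of $\cX$ has spectrum in $[-L,-\alpha]$. Hence
\begin{equation}\label{eq:H}
\|H(x)-y^o\|\le(1-1/\nu)\|x-x^o\|,\quad x\in\cX.
\end{equation}
The last line of the algorithm reads
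\begin{equation}\label{eq:y}
y^{i+1}=(1-\gamma_i)y^i+\gamma_iH(\hat x^i)+\beta_i\omega^i,
\end{equation}
where $\omega_n^i:=(\nabla\psi_n(\hat x_n^i;\xi_n^i)-\nabla V_n(\hat x_n^i))/\alpha$. Given the past, $\omega^i$ has mean zero and second moment at most $\sigma^2$.

Let $v^o(x):=-\frac L2\|x-y^o\|^2$. Since $\nabla v^o(x^o)=\nabla V(x^o)$, the welfare problems for $v^o$ and $V$ have the same solution and multipliers. By Theorem~\ref{th:econ}, the NE set for $v^o$ is $\cS^*$.

\begin{lemma}\label{le:mom}
Under Assumption~\ref{as:noise}, Algorithm~\ref{alg} satisfies $\E\|y^{i+1}-y^i\|^2\le C\beta_i^2$ and
\[
\E\Big[\sup_i\big(\|y^i\|^2+\|s^i\|^2+\|\hat s^i\|^2\big)\Big]<\infty.
\]
\end{lemma}
\begin{proof}
The martingale $M^i:=\sum_{l<i}\beta_l\omega^l$ is bounded in $L^2$, so $\sup_i\|M^i\|\in L^2$ by Doob's inequality. By \eqref{eq:y}, $y^{i+1}-M^{i+1}$ is a convex combination of $y^i-M^i$ and $H(\hat x^i)-M^i$. Thus $\sup_i\|y^i\|\le C+2\sup_i\|M^i\|$. Since $\nabla v^i(0)=Ly^i$, Lemma~\ref{le:drift} gives $\sup_i\|s^i\|\le C(1+\sup_i\|y^i\|)$. The same bound holds for $\hat s^i=s^i+(s^{i+1}-s^i)/\tau$. The increment bound now follows from \eqref{eq:y}.
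\end{proof}

Write $\delta^i:=\hat s^i-s^i$, $X^i:=\hat x^i-x^o$, $Y^i:=y^i-y^o$, and
\begin{gather*}
u_i:=\E\|Y^i\|^2,\quad\chi_i:=\E\|X^i\|^2,\quad r_i:=\E\|\delta^i\|_P^2,\\
d_i:=\E[\dist^2(\hat s^i,\cS^*)],\quad\epsilon_i:=\sqrt{r_id_i}.
\end{gather*}
These sequences are bounded by Lemma~\ref{le:mom}. Define the surrogate Lagrangian
\[
\cL_i(x,p):=v^i(x)-v^i(x^o)-\zeta p^\top(Jx-\bc).
\]
Our Lyapunov function adds a multiple of the squared step to $\cL_i$. This follows the idea of the mixed potential of Brayton and Moser \cite{brayton}, which is applied to primal--dual flows in \cite{kosaraju}.

\begin{lemma}\label{le:energy}
Under Assumption~\ref{as:noise}, there are $C_0,C_1,c_0>0$ such that $e_i:=\frac2L\E[\cL_i(\hat s^i)]+C_0r_i$ satisfies
\begin{subequations}
\begin{gather}
\tfrac12\chi_i+r_i\le e_i\le u_i+C(\epsilon_i+r_i),\label{eq:a}\\
\chi_i\le e_i+C\sqrt{r_i\chi_i},\label{eq:b}\\
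u_{i+1}\le(1-\beta_i)^2u_i+C\beta_i\epsilon_i+\sigma^2\beta_i^2,\label{eq:c}\\
r_{i+1}\le r_i+C\beta_i^2,\label{eq:d}\\
e_{i+1}\le e_i-c_0r_i+C_1\beta_iu_i+C\beta_i^2.\label{eq:e}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
\emph{Optimality conditions.} Let $q^i:=J^\perp\hat p^i$ and $\rho^i:=R\delta^i+(-kq^i,hq^i)$. The function $\cL_i$ has Hessian $-LI$ in $x$ and is affine in $p$. So \eqref{eq:vi} says that, for all $x\in\cX$ and $p\ge0$,
\begin{align}
\cL_i(x,\hat p^i)&\le\cL_i(\hat s^i)+\rho_x^{i\top}(x-\hat x^i)-\tfrac L2\|x-\hat x^i\|^2,\label{eq:vx}\\
\cL_i(\hat s^i)&\le\cL_i(\hat x^i,p)+\rho_p^{i\top}(p-\hat p^i).\label{eq:vp}
\end{align}
Taking $p=J\hat p^i$ leaves $\cL_i$ unchanged and gives $\rho_p^{i\top}q^i\le0$, that is,
\[
h\|q^i\|^2\le q^{i\top}\big(\tfrac\zeta N\delta_x^i-m_1J^\perp\delta_p^i\big).
\]
Together with the form of $R$, this yields
\begin{equation}\label{eq:rho}
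\|q^i\|+\|\rho_p^i-m_0\delta_p^i\|\le C|\delta^i|_\circ,\quad\|\rho^i\|\le C\|\delta^i\|.
\end{equation}

\emph{Proof of \eqref{eq:a} and \eqref{eq:b}.} Feasibility of $x^o$ gives $\cL_i(x^o,\hat p^i)\ge0$. By \eqref{eq:vx},
\begin{equation}\label{eq:low}
\cL_i(\hat s^i)\ge\tfrac L2\|X^i\|^2-C\|\delta^i\|\|X^i\|.
\end{equation}
Let $(x^o,p^*)$ be the point of $\cS^*$ nearest to $\hat s^i$. The function $x\mapsto\cL_i(x,p^*)-LY^{i\top}(x-x^o)$ is the Lagrangian for $v^o$. It is $L$-strongly concave, and its maximum over $\cX$ is $0$, attained at $x^o$. Hence
\[
\cL_i(\hat x^i,p^*)\le LY^{i\top}X^i-\tfrac L2\|X^i\|^2\le\tfrac L2\|Y^i\|^2,
\]
and \eqref{eq:vp} gives
\begin{equation}\label{eq:up}
\cL_i(\hat s^i)\le\tfrac L2\|Y^i\|^2+C\|\delta^i\|\dist(\hat s^i,\cS^*).
\end{equation}
Take expectations in \eqref{eq:low} and \eqref{eq:up}. The Cauchy--Schwarz and Young inequalities give \eqref{eq:a} and \eqref{eq:b} for every sufficiently large $C_0$. Since $\chi_i\le d_i$, we also get
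\begin{equation}\label{eq:chi}
\chi_i\le u_i+C\epsilon_i.
\end{equation}

\emph{Proof of \eqref{eq:c}.} By \eqref{eq:H} and \eqref{eq:y}, the conditional mean of $Y^{i+1}$ has norm at most $(1-\gamma_i)\|Y^i\|+(\gamma_i-\beta_i)\|X^i\|$. The two weights are nonnegative and sum to $1-\beta_i$. Therefore
\[
u_{i+1}\le(1-\beta_i)\big[(1-\gamma_i)u_i+(\gamma_i-\beta_i)\chi_i\big]+\sigma^2\beta_i^2,
\]
and \eqref{eq:chi} gives \eqref{eq:c}.

\emph{Proof of \eqref{eq:d}.} Define $\Delta_i\ge0$ by
\[
\Delta_i^2:=|\hat s^{i+1}-\hat s^i|_\circ^2+\|\delta^{i+1}-\delta^i\|^2.
\]
Apply \eqref{eq:inc} to $(v^{i+1},s^{i+1})$ and $(v^i,s^i)$. Since $s^{i+1}-s^i=\tau\delta^i$,
\begin{equation}\label{eq:res}
\|\delta^{i+1}\|_P^2\le\|\delta^i\|_P^2-\upsilon\Delta_i^2+C\|y^{i+1}-y^i\|^2.
\end{equation}
Lemma~\ref{le:mom} now gives \eqref{eq:d}.

\emph{Proof of \eqref{eq:e}.} The identity $\hat s^{i+1}-\hat s^i=\tau\delta^i+\delta^{i+1}-\delta^i$ shows that $|\delta^i|_\circ+|\delta^{i+1}|_\circ\le C\Delta_i$. With \eqref{eq:rho}, each of the vectors
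\[
\hat x^{i+1}-\hat x^i,\quad\hat p^{i+1}-\hat p^i-\tau\delta_p^i,\quad\rho_p^{i+1}-m_0\delta_p^i
\]
has norm at most $C\Delta_i$. We change the allocation, the surrogate and the price in turn. From \eqref{eq:vx} at iteration $i$, the definition of $\cL_i$, and \eqref{eq:vp} at iteration $i+1$,
\begin{align*}
\cL_i(\hat x^{i+1},\hat p^i)\le{}&\cL_i(\hat s^i)+C\|\delta^i\|\Delta_i,\\
\cL_{i+1}(\hat x^{i+1},\hat p^i)={}&\cL_i(\hat x^{i+1},\hat p^i)\\
&+L(y^{i+1}-y^i)^\top X^{i+1},\\
\cL_{i+1}(\hat s^{i+1})\le{}&\cL_{i+1}(\hat x^{i+1},\hat p^i)-m_0\tau\|\delta_p^i\|^2\\
&+C\|\delta^i\|\Delta_i+C\Delta_i^2.
\end{align*}
Add these relations and use $\|\delta_p^i\|^2\ge\|\delta^i\|^2-C\Delta_i^2$, $\|X^{i+1}-X^i\|\le\Delta_i$ and Young's inequality:
\begin{align*}
\cL_{i+1}(\hat s^{i+1})\le{}&\cL_i(\hat s^i)-\tfrac12m_0\tau\|\delta^i\|^2+C\Delta_i^2\\
&+C\|y^{i+1}-y^i\|^2+L(y^{i+1}-y^i)^\top X^i.
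\end{align*}
Multiply by $2/L$ and add $C_0$ times \eqref{eq:res}. For large $C_0$, the coefficient of $\Delta_i^2$ is nonpositive. Since $X^i$ is determined before $\xi^i$ is drawn, \eqref{eq:H}, \eqref{eq:y} and \eqref{eq:chi} give
\begin{align*}
\E[(y^{i+1}-y^i)^\top X^i]&=\gamma_i\E[(H(\hat x^i)-y^i)^\top X^i]\\
&\le C\beta_i(u_i+\epsilon_i).
\end{align*}
So $e_{i+1}\le e_i-2c_0r_i+C\beta_i(u_i+\epsilon_i)+C\beta_i^2$ for some $c_0>0$. As $d_i$ is bounded, the term $C\beta_i\epsilon_i$ is at most $c_0r_i$ plus a multiple of $\beta_i^2$. This proves \eqref{eq:e}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:set}, \ref{as:val} and \ref{as:noise} and the LMIs \eqref{eq:lmi} hold. For every $\tau\in(0,1]$ and every initial point, Algorithm~\ref{alg} satisfies $\dist(s^i,\cS^*)\to0$ almost surely and in mean square. For all $i\ge1$,
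\begin{gather}
\E\|x^i-x^o\|^2\le C/i,\label{eq:rate}\\
\E\|[\bar x^i-c]_+\|^2+\E\|J^\perp p^i\|^2\le Ci^{-3/2}.\label{eq:feas}
\end{gather}
Moreover,
\begin{equation}\label{eq:sharp}
\limsup_{i\to\infty}\ i\,\E\|x^i-x^o\|^2\le\sigma^2.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: the order of the error.} Let $\varrho:=1/(4C_1+6)$ and $Z_i:=u_i+\varrho e_i$. From \eqref{eq:c}, \eqref{eq:e} and the upper bound in \eqref{eq:a},
\begin{align*}
Z_{i+1}-(1-\tfrac32\beta_i)Z_i\le{}&(\beta_i-\tfrac14)\beta_iu_i-\varrho c_0r_i\\
&+C\beta_i(\epsilon_i+r_i)+C\beta_i^2.
\end{align*}
We have $\epsilon_i+r_i\le C\sqrt{r_i}$, and $\beta_i\le\frac14$ for $i\ge3$. By Young's inequality, the right side is then at most $C_2\beta_i^2$ for some $C_2$. If $Z_i\le A\beta_i$ with $A\ge2C_2$, it follows that $Z_{i+1}\le A(\beta_i-\beta_i^2)\le A\beta_{i+1}$. Induction and \eqref{eq:a} give
\begin{equation}\label{eq:order}
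0\le u_i,\ e_i,\ \chi_i,\ r_i\le C\beta_i.
\end{equation}
Since $x^i=\hat x^i-\delta_x^i$, this proves \eqref{eq:rate}.

\emph{Step 2: the size of the steps.} By \eqref{eq:e} and \eqref{eq:order},
\begin{equation}\label{eq:desc}
c_0r_l\le e_l-e_{l+1}+C\beta_l^2.
\end{equation}
Multiply by $\beta_l^{-2}$ and sum by parts. As $(\beta_l^{-2}-\beta_{l-1}^{-2})e_l\le C$,
\begin{equation}\label{eq:sum}
\sum_{l\le i}\beta_l^{-2}r_l\le Ci,\qquad i\ge1.
\end{equation}
Any sequence with $\varphi_{l+1}\le\varphi_l+C\beta_l^2$ satisfies
\begin{equation}\label{eq:win}
\varphi_i\le\frac1j\sum_{l=i-j+1}^i\varphi_l+\frac{Cj}{i^2},\qquad1\le j\le i/2.
\end{equation}
By \eqref{eq:d}, this applies to $r_l$. By \eqref{eq:sum}, $\sum_{i/2\le l\le i}r_l\le C/i$. Taking $j=\lfloor\sqrt i\rfloor$ for $i\ge4$ gives
\begin{equation}\label{eq:r}
r_i\le Ci^{-3/2}.
\end{equation}
Increasing one coordinate of $\hat p^i$ in \eqref{eq:vp} shows that $\zeta(J\hat x^i-\bc)\le\rho_p^i$ entrywise. Thus \eqref{eq:feas} follows from \eqref{eq:rho}, \eqref{eq:r} and $s^i=\hat s^i-\delta^i$.

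\emph{Step 3: convergence of the messages.} By \eqref{eq:inc}, $s^{i+1}=F^{v^o}(s^i)+\varepsilon^i$ with $\|\varepsilon^i\|\le C\|Y^i\|$. Since $u_i\to0$, Lemmas~\ref{le:pert} and \ref{le:mom} give mean-square convergence to $\cS^*$. As $r_i\to0$, we also have $d_i\to0$.

Next, $\sum_i\gamma_i\E\|H(\hat x^i)-y^i\|\le C\sum_i\beta_i^{3/2}<\infty$, and the martingale $M^i$ converges almost surely. By \eqref{eq:y}, $y^i$ converges almost surely, and the limit is $y^o$ because $u_i\to0$. On almost every path, $s^i$ is therefore bounded and $\varepsilon^i\to0$. Applying Lemma~\ref{le:pert} to each such path, as a deterministic sequence, gives almost sure convergence.

\emph{Step 4: the leading constant.} From \eqref{eq:sum} and $d_l\to0$,
\begin{equation}\label{eq:small}
\sum_{l\le i}\frac{\epsilon_l}{\beta_l}\le\Big(\sum_{l\le i}\frac{r_l}{\beta_l^2}\Big)^{1/2}\Big(\sum_{l\le i}d_l\Big)^{1/2}=o(i).
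\end{equation}
For $l\ge1$ we have $1-\beta_l=\beta_l/\beta_{l-1}$, so \eqref{eq:c} becomes
\[
\beta_l^{-2}u_{l+1}\le\beta_{l-1}^{-2}u_l+C\epsilon_l/\beta_l+\sigma^2.
\]
Summing and using \eqref{eq:small} gives $\limsup_iiu_i\le\sigma^2$.

Fix $\eta\in(0,\frac12)$. By \eqref{eq:desc}, inequality \eqref{eq:win} applies to $e_l$, and we take $j=\lfloor\eta i\rfloor$. By \eqref{eq:sum} and \eqref{eq:small}, $\sum_{i/2\le l\le i}(\epsilon_l+r_l)\to0$. The upper bound in \eqref{eq:a} therefore gives
\[
\limsup_{i\to\infty}\,ie_i\le\frac{\sigma^2}{1-\eta}+C\eta,
\]
with $C$ independent of $\eta$. Hence $\limsup_iie_i\le\sigma^2$. By \eqref{eq:b}, \eqref{eq:order} and \eqref{eq:r}, $\chi_i\le e_i+Ci^{-5/4}$. Finally, $(\E\|x^i-x^o\|^2)^{1/2}\le\sqrt{\chi_i}+Ci^{-3/4}$, which proves \eqref{eq:sharp}.
\end{proof}

With the parameters of Proposition~\ref{pr:feas}(a), the mechanism \eqref{eq:pay} thus satisfies P1--P5 on every instance that meets Assumptions~\ref{as:set}, \ref{as:val} and \ref{as:noise}. On each such instance, $(\sigma^2+o(1))/\epsilon$ samples per agent suffice for mean-square allocation error $\epsilon$ as $\epsilon\to0$. The $o(1)$ term may depend on the instance.

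\section{Analytical Examples}
\subsection{Optimality of the guarantees}
Fix $\kappa_n>0$. Let $\cX_n$ be the box $[0,c]$ and
\begin{equation}\label{eq:gauss}
\psi_n(x_n;\xi_n):=\alpha\xi_n^\top x_n-\tfrac\alpha2\|x_n\|^2.
\end{equation}
The $\xi_n$ are independent Gaussian vectors with mean $\vartheta_n$ and covariance $\kappa_n^2I_K/(\alpha^2K)$. The unknown parameter $\vartheta$ lies in $\Theta:=[\frac c{3N},\frac c{2N}]^N$. Then $x^o=\vartheta$ and $\Lambda=\{0\}$. Assumptions~\ref{as:set}, \ref{as:val} and \ref{as:noise} hold for every $L\ge\alpha$. The sampled valuations are admissible, so under \eqref{eq:lmi} Assumption~\ref{as:batch} follows from \eqref{eq:inc}. Part (b) below is a classical fact about Gaussian means, which we prove in the form that matches \eqref{eq:sharp}.

\begin{proposition}\label{pr:lower}
Consider the instances \eqref{eq:gauss}.
\begin{enumerate}[(a)]
\item Under \eqref{eq:lmi}, iteration \eqref{eq:vspbr} converges in mean square to the NE only if $Q_i\to\infty$.
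\item For each $i$, let $\tilde x^i$ be any estimator, possibly randomized, based on $i$ samples of every agent. There is $\vartheta\in\Theta$ with $\limsup_ii\,\E_\vartheta\|\tilde x^i-x^o\|^2\ge\sigma^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Suppose that $s^i\to s^*=(\vartheta,0)$ in mean square and that $Q_i=Q$ infinitely often. Let $\tilde v^i$ be the sampled valuation at iteration $i$. By \eqref{eq:inc}, $\|F^{\tilde v^i}(s^*)-s^{i+1}\|_P\le\|s^*-s^i\|_P$. Hence $\E\|F^{\tilde v^i}(s^*)-s^*\|^2\to0$. This expectation is the same for all $i$ with $Q_i=Q$, so it vanishes for those $i$. Then $s^*$ is almost surely an NE for $\tilde v^i$. As $\vartheta$ is interior to $\cX$, the sample mean must equal $\vartheta$, an event of probability zero.

(b) Suppose the claim fails. The risk $W_i(\vartheta):=\E_\vartheta\|\tilde x^i-\vartheta\|^2$ is lower semicontinuous by Fatou's lemma. The closed sets
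\[
\{\vartheta\in\Theta:iW_i(\vartheta)\le\sigma^2-1/j\ \text{ for all }i\ge j\},\quad j\ge1,
\]
cover $\Theta$. By Baire's theorem, one of them contains a cube with nonempty interior.

We use the van Trees inequality \cite{gill}. Consider $i$ independent scalar Gaussian observations, each with Fisher information $I$ for the mean. Let the prior density be continuously differentiable, vanish at the ends of a compact interval, and have Fisher information $I_0<\infty$. Then the Bayes mean-square error of any estimator is at least $1/(iI+I_0)$. Put a product of such priors on the cube, and apply the inequality to each coordinate conditionally on the others. The prior average of $iW_i$ is at least
\[
\sum_{n\in\mathcal N}\frac{iK}{i\alpha^2K/\kappa_n^2+I_0}.
\]
This tends to $\sigma^2$, which is a contradiction.
\end{proof}

\subsection{The conditions of the earlier design}\label{sec:earlier}
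Three observations explain why we do not build on the conditions of \cite{gsk}. In the two examples, $N\ge3$, $K=\alpha=c=1$, $\cX_n=[0,2]$, and the payment is \cite[Eq.~(24)]{gsk}.

First, Euclidean non-expansiveness \cite[Assumption~5]{gsk} can fail for every $\mu>0$. Let $V_n(x_n)=2x_n-x_n^2/2$, so that the NE has $x_n=1/N$ and $p_n=2-1/N$. Shift all prices by a small $\eta\ne0$, and put $D:=(1+\mu)^2-b^2$. By \eqref{eq:vi}, each agent's response moves by $\eta(-(1+\mu)/D,\,1-b/D)$. The squared length of this vector is
\[
\eta^2\Big(1+\frac{(1+\mu)^2+b^2-2bD}{D^2}\Big)>\eta^2,
\]
since $b\le\frac12$. A change of norm, as in Theorem~\ref{th:lmi}, is therefore needed.

Second, the LMIs (5ii) and (7i) of \cite{gsk} are incompatible. In the notation of that paper, they require $\Psi+\Psi^\top\prec0$ and $\sum_mA^n_{nm}=0$. For $z$ with zero allocations and a common price $\pi\ne0$, the latter gives $z^\top\Psi z=-\sum_{n,m}\pi^\top A^n_{nm}\pi=0$. Conditions \eqref{eq:lmi} ask for no strictness in this direction.

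Third, that payment is not always individually rational. For $\lambda>0$, let $V_1(x_1)=(\lambda+1)x_1-x_1^2/2$ and $V_n(x_n)=\lambda x_n-x_n^2/2$ for $n\ge2$. The NE has $x=(1,0,\dots,0)$ and common price $\lambda$. Agent~1 pays $\lambda+\lambda/(N(N-1))$, so its utility is $-\frac12$ when $\lambda=N(N-1)$. The payment \eqref{eq:pay} with the parameters of Proposition~\ref{pr:feas}(b) restores P4 without changing any response.

\section{Conclusion}
For strongly concave valuations, we made non-expansiveness of the proximal best response a consequence of feasible LMIs on a quadratic payment. This removes the non-expansiveness hypothesis, the price cap and the geometric batch growth from the convergence theorem of \cite{gsk}. For smooth valuations and unbiased gradient samples of bounded variance, a single-sample variant attains the optimal worst-case mean-square allocation error, including its leading constant.

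Our guarantees concern agents who follow the prescribed learning rule, and capacity and budget balance are guaranteed exactly only at equilibrium. Whether the same constant can be attained with feasible allocations at every iteration, or without knowledge of $\alpha$ and $L$, is left for future work.

\end{document}
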